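# Nonconvergence of every subdiagonal entry in the Wilkinson-like multishift QR algorithm

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15, 37N30

**Keywords:** Numerical linear algebra; Eigenvalue; Symmetric tridiagonal matrix; Multishift QR algorithm

**Abstract.** In 1968, Wilkinson proved that his shift drives the last subdiagonal entry of every symmetric tridiagonal matrix to zero. In 2012, Aishima, Matsuo, Murota and Sugihara extended the strategy to $l$ shifts and proved that the smallest of the last $l+1$ subdiagonal entries tends to zero. We show that this minimum cannot be replaced by a fixed entry. For every $l\ge2$ and $m\ge l+3$ we construct an $m\times m$ matrix on which their algorithm, run in exact arithmetic without deflation and discarding the farthest Ritz value, drives no subdiagonal entry to zero. Both bounds are sharp. For generalized Rayleigh quotient shifts and $m\ge 2l+1$, in contrast, we prove that a fixed entry tends to zero in every nonterminating iteration.

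## 1. Introduction

The QR algorithm computes eigenvalues by making a subdiagonal entry negligible and splitting the matrix there. Its multishift form, due to Bai and Demmel [2], applies several shifts in each step. For symmetric matrices, the single shift theory says that one particular entry converges to zero. The global multishift theorems say that a product of entries does. This paper asks whether the difference is real.

We first fix notation and recall the known results. Let $T$ be an $m\times m$ irreducible symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_m$ and subdiagonal $\beta_1,\dots,\beta_{m-1}$. The iteration is
$$p_n(T_n)=Q_nR_n,\qquad T_{n+1}=Q_n^{\mathrm T}T_nQ_n,\qquad T_0=T,$$
where $p_n$ is monic of degree $l$ and its zeros are the shifts. The entries of $T_n$ are written $\alpha_i^{(n)}$ and $\beta_i^{(n)}$. We call the iteration *nonterminating* if no shift is ever an eigenvalue of $T$. All $T_n$ are then irreducible.

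Let $P_j$ be the characteristic polynomial of the trailing $j\times j$ submatrix of the current iterate. The *generalized Rayleigh quotient shifts* are given by $p=P_l$. The *Wilkinson-like multishift* of [1] is given by
$$p(x)=P_{l+1}(x)/(x-\theta),$$
where the discarded Ritz value $\theta$ is a zero of $P_{l+1}$ with $|\theta-\alpha_m|\ge|\beta_{m-1}|$. Throughout we use the concrete choice of [1, Remark 4]: **$\theta$ is a zero farthest from $\alpha_m$.** For $l=1$ this is the Wilkinson shift.

**Theorem 1** (Wilkinson [11]; see also [4]). *Let $l=1$. With the Rayleigh quotient shift, $\beta^{(n)}_{m-1}\to0$ or $\beta^{(n)}_{m-2}\to0$. With the Wilkinson shift, $\beta^{(n)}_{m-1}\to0$.*

**Theorem 2** (Jiang [5], as stated in [1]). *Let $m\ge2l+1$. With the generalized Rayleigh quotient shifts, $\beta^{(n)}_{m-1}\cdots\beta^{(n)}_{m-l}\to0$ or $\beta^{(n)}_{m-l-1}\cdots\beta^{(n)}_{m-2l}\to0$.*

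**Theorem 3** (Aishima, Matsuo, Murota and Sugihara [1]). *Let $m\ge l+2$. With the Wilkinson-like multishift,*
$$\lim_{n\to\infty}\ \min_{1\le j\le l+1}|\beta^{(n)}_{m-j}|=0,\qquad \liminf_{n\to\infty}\ \min_{1\le j\le l}|\beta^{(n)}_{m-j}|=0 .$$

Theorem 1 suggests that the minimum in Theorem 3 could be replaced by one index $j$, depending on $T$. Our main result, Theorem 12, shows that it cannot. For every $l\ge2$ and $m\ge l+3$ there is a nonterminating iteration, with no ties in the choice of $\theta$, such that
$$\limsup_{n\to\infty}|\beta_i^{(n)}|>0\qquad\text{for all } i=1,\dots,m-1 .$$
The eigenvalue approximation $\alpha_m^{(n)}$ does not converge either. Theorems 13 and 14 give the positive answers that complete Table 1.

**Table 1.** Does some fixed subdiagonal entry tend to zero in every nonterminating iteration?

| | Rayleigh quotient shifts ($m\ge2l+1$) | Wilkinson(-like) shifts |
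|---|---|---|
| $l=1$ | Yes [11] | Yes [11] |
| $l\ge2$ | Yes (Theorem 14) | Yes if $m=l+2$ (Theorem 13); **no if $m\ge l+3$** (Theorem 12) |

The closest earlier examples that we know are those of Leite, Saldanha and Tomei [6,7]. They found a Cantor-like set of $3\times3$ matrices on which the Wilkinson shift converges quadratically rather than cubically. There the last entry still tends to zero, and the eigenvalues form an arithmetic progression. Our examples exist for almost every spectrum in an open set. The later bounds of Banks, Garza-Vargas and Srivastava [3] concern other strategies and the first time that some entry is small.

We borrow two ideas. Following the iteration through spectral weights is classical and is used in [3,7]. The use of two periodic orbits whose multipliers have logarithms in irrational ratio comes from the theory of heterodimensional cycles; see Li and Turaev [8].

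Our result limits what can be proved about the iteration. It does not describe a failure of a program that deflates at a positive tolerance, since Theorem 3 guarantees such a deflation.

Below, a prime marks a quantity after one step. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. The iteration in terms of weights

Let $\Lambda$ be the spectrum of $T$. For $x\in\Lambda$, let $w(x)$ be the square of the last component of the unit eigenvector. Positive weights on $\Lambda$, up to a common factor, correspond bijectively to irreducible matrices with spectrum $\Lambda$, up to the signs of the $\beta_i$ [9]. We call such a family of weights a *state*.

The $P_j$ are the monic orthogonal polynomials of $w$, and $\alpha_m=\sum xw(x)/\sum w(x)$. We order the weights as $w_{(1)}\ge\dots\ge w_{(m)}$ and put
$$b_j=w_{(j+1)}/w_{(j)} .$$
For $E\subset\Lambda$, let $w_E=\prod_{x\in E}w(x)$ and let $\Delta(E)$ be the Vandermonde product. Heine's formulas [10, Section 2.2] are
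$$P_j(x)=\frac1{H_j}\sum_{|E|=j}w_E\Delta(E)^2\prod_{e\in E}(x-e),\qquad H_j=\sum_{|E|=j}w_E\Delta(E)^2 .\tag{1}$$
Moreover, $\sum wP_j^2=H_{j+1}/H_j$ and $\beta_{m-j}^2=H_{j+1}H_{j-1}/H_j^2$.

**Lemma 4.** *With constants depending only on $\Lambda$, we have $\beta_{m-j}^2\asymp b_j$ and $\sum wP_j^2\asymp w_{(j+1)}$. If $p$ has no zero in $\Lambda$, the QR step is $w'=w/p^2$.*

**Proof.** The first assertions follow from $H_j\asymp w_{(1)}\cdots w_{(j)}$. The last column of $p(T)Q=R^{\mathrm T}$ shows that $Qe_m$ is a multiple of $p(T)^{-1}e_m$, which gives the last assertion. □

Call a state *regular* if the farthest zero $\theta$ is unique and no Wilkinson-like shift lies in $\Lambda$. This is an open condition.

**Lemma 5.** *The Wilkinson-like step is a local diffeomorphism at every regular state.*

**Proof.** The zeros of $P=P_{l+1}$ are simple, so the step is smooth. Let a dot denote differentiation along a vector in the kernel of its derivative. Then $\dot w/w=2\dot p/p+\text{const}$. Differentiating $\sum wPf=0$, for $\deg f\le l$, shows that
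$$\dot P+2P\dot p/p=3(x-\theta)\dot p-\dot\theta p$$
is orthogonal to all such $f$. It has degree at most $l$, so it vanishes. Setting $x=\theta$ gives $\dot\theta=0$, and then $\dot p=0$. Thus $\dot w/w$ is constant, which represents the zero tangent vector. □

## 3. A family of spectra

Let $l\ge2$ and $m\ge l+3$. Fix a set $A\subset[0,\frac12)$ of $l-1$ points containing $0$, and a possibly empty set $B\subset(-1,0)$ of $m-l-3$ points. Put
$$s=-1,\qquad S=A\cup\{s\},\qquad \Lambda=S\cup B\cup\{z,v,u\},$$
where $z=-1-\delta$ and $v<1<u=v+2g$. The small positive numbers $\delta$ and $g$ will be chosen below. Define
$$r(x)=\prod_{a\in A}(x-a),\quad q(x)=(x-s)r(x),\quad Y_0=\log\frac{r(u)}{r(v)},\quad d=2\log\frac{q(u)}{q(v)} .$$

Write $\hat w=q^2w$ on $\Lambda\setminus S$ and normalize $\hat w(v)=1$. We use coordinates $y$ and $\xi=(\xi_x)_{x\ne u,v}$, with the abbreviation $\zeta=\xi_z$, defined by
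$$w(x)=1/\xi_x\quad(x\in S),\qquad \hat w(x)=\xi_x\quad(x\in B),$$
$$\hat w(u)=e^Y,\quad Y=Y_0+dy,\qquad \hat w(z)=\omega=\frac{gd\,\zeta}{1-z}.$$
The states are the points with all $\xi_x>0$. We write $|\xi|$ for the maximum norm. Our orbits will stay near the boundary half-plane
$$\Pi=\{\zeta\ge0,\ \ \xi_x=0\text{ for }x\ne z\}.$$

Divide the numerator and denominator of (1), for $j=l+1$, by $w_S\Delta(S)^2$. Both become polynomials in $\xi$ and $e^Y$. Hence $P=P_{l+1}$ extends analytically to a neighbourhood of $\Pi$, and on $\Pi$
$$P(x)=q(x)(x-\rho),\qquad \rho=\frac{v+ue^Y+z\omega}{1+e^Y+\omega}.$$
For $x\in S$, only sets $E$ not containing $x$ contribute to $P(x)$. Thus $P(x)=\xi_xh_x$ with $h_x$ analytic. On $\Pi$,
$$h_x=\frac{1}{(1+e^Y+\omega)\prod_{e\in S\setminus\{x\}}(x-e)}\ \sum_{\{e,f\}\subset\{z,v,u\}}\frac{\hat w(e)\hat w(f)(e-f)^2}{(x-e)(x-f)}.\tag{2}$$

Near points of $\Pi$ with $v<\rho<u$ we obtain two analytic maps. The map $F_L$ discards the leftmost zero of $P$, which is near $s$. The map $F_R$ discards the rightmost zero, which is near $\rho$. On $\Pi$ their shift polynomials are $r(x)(x-\rho)$ and $q(x)$, respectively. By Lemma 4, both have the form
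$$e^{Y'}=e^Y\frac{p(v)^2}{p(u)^2},\qquad \xi_x'=\xi_x\frac{p(v)^2}{p(x)^2}\ \ (x\in B\cup\{z\}),\qquad \xi_x'=\xi_x\frac{p(x)^2}{p(v)^2}\ \ (x\in S).\tag{3}$$
In particular,
$$\xi_x'=\frac{\xi_x^3\,h_x^2}{(x-\theta)^2p(v)^2}\qquad\text{for }x\in A,\text{ and also for }x=s\text{ in the case of }F_R.\tag{4}$$

For a large integer $N$, put
$$y_-=\tfrac N2,\qquad y_+=\tfrac{N+1}2,\qquad G_-=F_R^{N}\circ F_L,\qquad G_+=F_R^{N+1}\circ F_L .$$
Let $\Omega=\{|y|\le2N,\ 0\le\zeta\le N\}\subset\Pi$. The symbol $O_*$ denotes a function whose $C^1$ norm in $(y,\zeta)$ is less than $N^{-10}$. In this section, constants are independent of $N$, and $o(1)$ refers to $N\to\infty$.

**Lemma 6.** *For each large $N$ there is a nonempty open set of spectra of the above form, with $g\le(C/N)^N$, for which the following hold on $\Omega$.*

(a) *We have $v<\rho<u$, and $\rho-1$ has the sign of $y-\zeta-y_--\frac34+O_*$.*

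(b) *With a constant $\kappa\asymp N^2$ and $\gamma=1/(2\kappa^N)$,*
$$F_R(y,\zeta)=(y-1,\ \kappa\zeta),\qquad F_L(y,\zeta)=\bigl(3y-2\zeta+O_*,\ \gamma\zeta(1+O_*)\bigr).$$
*Moreover, $F_L(y,0)=(3y,0)$.*

(c) *For $x\in S$, the zero set of $h_x$ is a graph $\zeta=\zeta_x+O_*$ over $y$, across which $h_x$ changes sign. Here $\zeta_a\asymp1$ for $a\in A$, and $\zeta_s=3y_+/(2\kappa)\asymp1/N$.*

*Let $\mu_\pm$ be the multiplier of $\zeta$ under $G_\pm$ at its fixed point $(y_\pm,0)$. Then $0<\mu_-<1<\mu_+$, and $\log\mu_+/\log\mu_-$ is irrational for almost every spectrum in the open set.*

**Proof.** Set
$$d_0=\sum_{x\in S}\frac4{1-x},\quad \kappa^0=\frac{q(1)^2}{q(z)^2},\quad \gamma^0=\frac{g^2r(1)^2}{r(z)^2(1-z)^2},\quad \zeta_x^0=\frac{2(x-z)}{d_0(1-x)(1-z)} .$$
As $\delta\to0$, the product $\kappa^0\zeta_s^0$ is asymptotic to a positive multiple of $1/\delta$. Choose $\delta\asymp1/N$ so that this product equals $3y_+/2$. Then $\kappa^0\asymp N^2$. Next choose $g$ so that $\gamma^0(\kappa^0)^N=\frac12$. This gives $g\le(C/N)^N$. Finally, by the intermediate value theorem, choose $v\in(1-2g,1)$ so that
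$$\log\frac{1-v}{u-1}=Y_0+d\,(y_-+\tfrac34).\tag{5}$$

We have $Y_0=O(g)$ and $d=d_0g(1+O(g))$. Also
$$\frac{\rho-v}{u-\rho}=e^Y\,\frac{1-(v-z)\omega e^{-Y}/(2g)}{1+(u-z)\omega/(2g)} .$$
On $\Omega$ this is positive, and it equals $e^{Y_0+d\hat y}$ with $\hat y=y-\zeta+O(N^2g)$. When $\zeta=0$, we have $\hat y=y$ exactly. With (5), this proves (a).

By (3), $F_R$ subtracts $1$ from $y$ and multiplies $\zeta$ by $\kappa=q(v)^2/q(z)^2=\kappa^0(1+O(g))$. The map $F_L$ sends $y$ to $y+2\hat y$. Since $\rho-v=g(1+O(Ng))$, it multiplies $\zeta$ by $\gamma^0(1+O(Ng))$. This gives (b).

The sum in (2) is
$$\frac{4g^2e^Y}{(u-x)(v-x)}-\frac{\omega}{x-z}\left(\frac{(v-z)^2}{v-x}+\frac{e^Y(u-z)^2}{u-x}\right).$$
It is affine in $\zeta$ and vanishes at $\zeta=\zeta_x^0(1+O(Ng))$. This gives (c).

Differentiating these explicit expressions gives the same error bounds for the first derivatives. All errors are therefore $O_*$ for large $N$. By compactness of $\Omega$, the conclusions persist under sufficiently small changes of the eigenvalues other than $0$ and $-1$.

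By (b), $\mu_-=\frac12(1+o(1))$ and $\mu_+=\frac\kappa2(1+o(1))$. Now vary $z$ alone. The value of $\rho$ at $(y_\pm,0)$ does not change, so (3) shows that both multipliers increase strictly with $z$. Hence $\log\mu_+/|\log\mu_-|$ increases strictly, and it is rational for only countably many $z$. Fubini's theorem completes the proof. □

Let $\Gamma$ be the image under $F_R$ of the arc $\{h_s=0,\ |y-y_+-1|\le\frac1{10}\}\subset\Omega$. Put $J=[-1,y_+]$. Let $\Gamma_\nu$ consist of the points of $\Gamma$ whose first $\nu$ images under $F_L$ have $y\in J$.

**Lemma 7.** *For large $N$ the following hold.*

(a) *The $\Gamma_\nu$ are arcs shrinking to an interior point $Z_0$ of $\Gamma$. For large $\nu$, the arc $F_L^\nu(\Gamma_\nu)$ is a graph over all of $J$.*

(b) *There are points $Z_i\in\Pi$ with $G_+(Z_{i+1})=Z_i$, $|y(Z_i)-y_+|\le\frac1{20}$ and $0<\zeta(Z_{i+1})\le3\zeta(Z_i)/\kappa$. They converge geometrically to $(y_+,0)$.*

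**Proof.** The arc $\Gamma$ is a graph $\zeta=3y_+/2+O(N^{-8})$ over $|y-y_+|\le\frac1{10}$, with slope at most $N^{-5}$. By Lemma 6(b), $F_L$ preserves this slope bound and stretches such graphs by $3+o(1)$ in $y$.

The ends of $F_L(\Gamma)$ have $y=\pm\frac3{10}+o(1)$. From then on $\zeta\le2\gamma N$, and each step sends $y$ to $3y+o(1)$. This proves (a). It also shows that $y(Z_0)=y_++o(1)$, since otherwise the orbit of $Z_0$ would leave $J$.

A preimage $(\bar y,\bar\zeta)$ of $(y,\zeta)$ under $G_+$ is a solution of
$$\bar y=\tfrac13(y+2y_++2\bar\zeta+O_*),\qquad \bar\zeta=\frac{2\zeta}{\kappa(1+O_*)} .$$
If $|y-y_+|\le\frac1{20}$ and $0<\zeta\le N$, Brouwer's theorem gives a solution with $|\bar y-y_+|\le\frac1{20}$ and $0<\bar\zeta\le3\zeta/\kappa$. The first error term vanishes at $\bar\zeta=0$, so $|\bar y-y_+|\le\frac13|y-y_+|+\bar\zeta$. This proves (b). □

We put $Z_*=F_R^{-1}(Z_0)\in\Pi$, so that $h_s(Z_*)=0$.

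**Remark 8.** The construction will work as follows. Near $Z_*$, one shift approximates $s$ exceptionally well. This raises $w(s)$ to the level of any prescribed weight on $A$. The orbit then lands near the fixed point $0$ of $F_L$, where the Ritz value near $s$ is discarded. While it stays there, $w(s)$ falls back to the level of $w(u)$ and $w(v)$, and $w(z)$ passes all the weights on $B$. The periodic orbits through $y_\pm$ let us steer back to $Z_*$ and repeat.

## 4. Nonconvergence theorem

Fix a large $N$ and a spectrum from Lemma 6 for which $\log\mu_+/\log\mu_-$ is irrational. Constants may now depend on this spectrum.

We first check that the algorithm really selects the maps we intend to use. Define compact subsets of $\Pi$ by
$$K_L=\{-1\le y\le y_-+0.7,\ \ \zeta\in[0,N^{-1/2}]\cup[N/2,N]\},$$
$$K_R=\{y_-+0.8\le y\le2N,\ \ 0\le\zeta\le N^{-2}\}.$$
For a state, put $\sigma=\max_{x\in S\setminus\{0\}}\xi_0/\xi_x$.

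**Lemma 9.** *There are $\sigma_0\in(0,1)$ and neighbourhoods $\mathcal N_L,\mathcal N_R,\mathcal N_*$ of $K_L,K_R,Z_*$ such that the following hold for states with $\sigma\le\sigma_0$.*

(a) *In $\mathcal N_L$ and $\mathcal N_R$ the state is regular, the algorithm applies $F_L$ and $F_R$ respectively, and $\sigma'\le\sigma/2$.*

(b) *In $\mathcal N_*$, if $h_s\ne0$, the state is regular, the algorithm applies $F_R$, and $\xi_0'/\xi_a'\le\sigma/2$ for $a\in A\setminus\{0\}$.*

**Proof.** The formula for $\alpha_m$ gives $|\alpha_m|\le C\sigma$. The extreme zeros of $P$ are near $-1$ and $\rho$. By Lemma 6(a), $\rho<1$ on $K_L$, and $\rho>1$ on $K_R$ and at $Z_*$. This determines the farthest zero.

By Lemma 6(c), each $h_a$ with $a\in A$ is bounded away from zero near all three sets. So is $h_s$ near $K_R$. Regularity follows from this and from the form of $p$ on $\Pi$.

By (4), the new ratios in question are at most $C\sigma^3$. The only case not covered by (4) is $x=s$ under $F_L$. There $\xi_s'\asymp\xi_s$, and the same bound holds. Now take $\sigma_0$ small. □

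We record some further local estimates. By (3), (4) and Lemma 6, the set $\{y\in J,\ \zeta\le N^{-1/2}\}\subset\Pi$ has a bounded neighbourhood $\mathcal N_0\subset\mathcal N_L$ on which $F_L$ satisfies:

- **(L1)** $|y'-3y|\le\min(\frac12,C|\xi|)$.
- **(L2)** $2\le\xi_s'/\xi_s\le C_1$, and $\log(\xi_s'/\xi_s)=\log\lambda+O(|y|+|\xi|)$ for a constant $\lambda\ge2$.
- **(L3)** Every other $\xi_x$ is at least halved. For $x\in B$, the ratio $\zeta/\xi_x$ is multiplied by a factor in $[c,1-c]$.

The last assertion uses $|r(x)(x-\rho)|<|r(z)(z-\rho)|$ for $z<x<0$.

Next put
$$J_-=[y_--\tfrac1{20},\,y_-+\tfrac15],\qquad J_+=[y_+-\tfrac1{10},\,y_++\tfrac1{10}],\qquad J_0=[-\tfrac12,\,y_-+\tfrac15],$$
and $V_\pm=\{y\in J_\pm,\ |\xi|\le\eta\}$. Choose $\eta>0$ so small that $\{y\in J_0,\ |\xi|\le\eta\}\subset\mathcal N_0$ and that $G_\pm$ has the following properties on $V_\pm$. Here primes refer to $G_\pm$.

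- **(G1)** Its $F_L$ step starts in $\mathcal N_L$, and its $F_R$ steps start in $\mathcal N_R$.
- **(G2)** $|y'-(3y-2y_\pm)|\le C|\xi|\le\frac1{10}$.
- **(G3)** Each $\xi_x$ with $x\ne z$ is multiplied by at most $\frac14$. The map $G_-$ multiplies $\zeta$ by at most $\frac34$.
- **(G4)** If $\nu\in\{N,N+1\}$ is the number of $F_R$ steps, then for states and $a\in A$,
$$|\log\xi_a'|\ge\tfrac52\,3^\nu|\log\xi_a|,\qquad |\log\xi_s'|\le\tfrac54\,3^\nu|\log\xi_s| .$$

Properties (G1)–(G3) follow from the values at $\xi=0$ and smoothness. For $x\in B$, the factor in (G3) at $\xi=0$ is at most $g^2C^{N+2}$ with $C$ independent of $N$, hence small. Property (G4) follows from $\xi_a'\asymp\xi_a^{3^{\nu+1}}$ and $\xi_s'\asymp\xi_s^{3^\nu}$.

Let $W$ be the set of states whose whole orbit is regular and contains a state with $\sigma\le\sigma_0$ that remains in $V_-$ under all iterates of $G_-$. Say that a path *spans* an interval if that interval is the range of its $y$ coordinate. Then:

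$$\text{every path of states in }V_-\text{ with }\sigma\le\sigma_0\text{ that spans }J_-\text{ meets }W.\tag{6}$$

Indeed, by (G1)–(G3), its image under $G_-$ has a subpath with the same properties. The resulting nested parameter intervals have a common point. In particular, $W\ne\emptyset$.

The next lemma steers orbits from any neighbourhood of a point of $W$ to $Z_*$.

**Lemma 10.** *Let $U$ be an open set of states meeting $W$. There are a compact neighbourhood $D$ of $Z_*$ in $\Pi$, continuous maps $f_k:D\to U$, and integers $n_k\to\infty$ with the following properties. The first $n_k$ steps from $f_k(X)$ are regular. The resulting state $\Phi_k(X)$ satisfies, uniformly on $D$,*
$$\Phi_k(X)\to X,\qquad \sigma(\Phi_k(X))\to0,\qquad \frac{\log\varepsilon_k}{\log\xi_x(\Phi_k(X))}\to\infty\quad(x\in B\cup\{s\}),\tag{7}$$
*where $\varepsilon_k=\max_{X\in D,\ a\in A}\xi_a(\Phi_k(X))$.*

**Proof.** Put $t=\log\zeta$ and $\tilde\xi=(\xi_x)_{x\ne z}$. On $V_\pm$ write
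$$G_\pm(y,t,\tilde\xi)=(3y-2y_\pm+e_\pm,\ \ t+\varphi_\pm,\ \ \Xi_\pm).$$
The functions $e_\pm,\varphi_\pm,\Xi_\pm$ are analytic in $(y,\xi)$, and $e_\pm$ vanishes at $\xi=0$. Together with (G3), this bounds their derivatives as follows.

| | $\partial_y$ | $\partial_t$ | $\partial_{\tilde\xi}$ |
|---|---|---|---|
| $e_\pm$ | $C\lvert\xi\rvert$ | $C\zeta$ | $C$ |
| $\varphi_\pm$ | $C$ | $C\zeta$ | $C$ |
| $\Xi_\pm$ | $C\lvert\xi\rvert$ | $C\zeta$ | $\frac14+C\lvert\xi\rvert$ |

Let $\eta_1\in(0,\eta/3)$ be a small constant, to be fixed below.

*Approximate orbits.* Take $\bar X\in U\cap W$. By Lemma 5, we may replace $\bar X$ by a later state of its orbit, and $U$ by a neighbourhood of that state. By (G2) and (G3), a $G_-$ orbit that remains in $V_-$ converges geometrically to $(y_-,0)$. We may therefore assume that along the entire $G_-$ orbit of $\bar X$,
$$\sigma\le\sigma_0,\qquad |y-y_-|\le\tfrac1{40},\qquad|\xi|\le\eta_1,\qquad \textstyle\sum\zeta\le\eta_1/3 .$$
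Choose $i_0\ge1$ with $\sum_{i\ge i_0}\zeta(Z_i)\le\eta_1/3$. Geometric convergence gives real numbers $t_-,t_+$ such that
$$t(G_-^i\bar X)=i\log\mu_-+t_-+o(1),\qquad t(Z_j)=-j\log\mu_++t_++o(1)$$
as $i,j\to\infty$. For large $\nu,i,j$, concatenate three sequences:

1. The points $\bar X,G_-\bar X,\dots,G_-^{i-1}\bar X$.
2. The $\nu$ points with $\tilde\xi=0$ and $y=y_-+\frac12 3^{-\nu},\dots,y_-+\frac12 3^{-1}$. Here $t$ starts at $t(G_-^i\bar X)$ and changes at each step by the value of $\varphi_-$ at $(y,\xi=0)$.
3. The points $Z_j,Z_{j-1},\dots,Z_{i_0}$.

This is an approximate orbit, with the map $G_-$ on the first two parts and $G_+$ on the third. Note that $G_-$ sends $(y_-+\frac16,0)$ to $(y_+,0)$. The errors within the second part are $O(\zeta)$ and decrease geometrically. Hence the sum of all one-step errors in $(y,t,\tilde\xi)$ is at most
$$3^{-\nu}+|i\log\mu_-+j\log\mu_++t_\nu|+o(1)\qquad(i,j\to\infty),$$
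where $t_\nu$ does not depend on $i,j$.

The two logarithms have opposite signs and irrational ratio. By Kronecker's theorem, the middle term is arbitrarily small for suitable, arbitrarily large $i,j$. We obtain approximate orbits from $\bar X$ to $Z_{i_0}$ with lengths $M=M_k\to\infty$, total errors tending to zero, and $\sum\zeta\le\eta_1$.

*Exact orbits.* Prescribe $\tilde\xi^{(0)}=\tilde\xi(\bar X)$, and prescribe $(y^{(M)},t^{(M)})$ near $Z_{i_0}$. An exact orbit $X^{(0)},\dots,X^{(M)}$ with these data and the same sequence of signs is a fixed point of the operator
$$y^{(n)}\leftarrow\tfrac13\bigl(y^{(n+1)}+2y_\pm-e_\pm(X^{(n)})\bigr),$$
$$t^{(n)}\leftarrow t^{(M)}-\sum_{i=n}^{M-1}\varphi_\pm(X^{(i)}),\qquad \tilde\xi^{(n+1)}\leftarrow\Xi_\pm(X^{(n)}),$$
where $0\le n<M$. For the difference of two sequences, put
$$d_1=\sum_n|\Delta y^{(n)}|,\qquad d_2=\max_n|\Delta t^{(n)}|,\qquad d_3=\sum_n|\Delta\tilde\xi^{(n)}| .$$
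Within a small distance of the approximate orbit, independent of $M$, the points lie in $V_\pm$ and satisfy $|\xi|\le3\eta_1$ and $\sum\zeta\le3\eta_1$. By the table, the operator there has the following matrix of Lipschitz bounds for $(d_1,d_2,d_3)$, with $C\ge1$ independent of $M$:
$$\begin{pmatrix}1/3&0&C\\ C&0&C\\0&0&1/4\end{pmatrix}+O(\eta_1).$$
Fix $\eta_1$ small. The operator then contracts by $\frac12$ in the norm $d_1+d_2/(12C)+8Cd_3$.

Take a ball about the approximate orbit, with radius independent of $k$ and so small that $X^{(0)}\in U$. Suppose that $k$ is large and the prescribed endpoint lies in a small fixed compact neighbourhood $D_1\subset\Pi$ of $Z_{i_0}$. Then the operator moves the centre by less than half the radius. It therefore has a unique fixed point in the ball, continuous in the endpoint. By (G1) and Lemma 9, this is a regular orbit of the algorithm, and $|\tilde\xi^{(M)}|\le4^{-M}$.

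*The last steps.* Append the fixed finite sequence of steps leading from $Z_{i_0}$ to $Z_*$. By Lemma 7(b), its $F_L$ steps start in $K_L$, with $\zeta=O(N^{-1})$. Its $F_R$ steps start in $K_R$, with $\zeta=O(N^{-3})$. By Lemma 6(b), after shrinking $D_1$, these steps map it diffeomorphically onto a neighbourhood $D$ of $Z_*$. Parametrizing the exact orbits by $D$ gives $f_k$, $\Phi_k$ and the first two limits in (7).

All these orbits have the same initial $\tilde\xi$. By (G4), the ratio $\min|\log\xi_a|/\max|\log\xi_s|$, with extrema over the whole family, at least doubles with each application of $G_\pm$. Also, $|\log\xi_a|$ grows at least exponentially in $M$, whereas $|\log\xi_x|=O(M)$ for $x\in B$. The appended steps change these logarithms by bounded factors. This proves the last limit. □

**Lemma 11.** *There is $c_0>0$, depending only on $\Lambda$, with the following property. Let $U$ be an open set of states meeting $W$, let $1\le j\le m-1$, and let $n_0\ge1$. Then some state in $U\cap W$ has $b_j^{(n)}>c_0$ for some $n\ge n_0$. For $j=1$ we can also require $\alpha_m^{(n-1)}-\alpha_m^{(n)}>c_0$.*

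**Proof.** Apply Lemma 10, with $D$ inside the interior of $\mathcal N_*$. Fix $\nu$ so large that $F_R^{-1}(\Gamma_\nu)$ lies in the interior of $D$, and $F_L^\nu(\Gamma_\nu)$ is a graph over $J$ with $\zeta<\eta/2$. Thicken $F_R^{-1}(\Gamma_\nu)$ in the $\zeta$ direction to a curvilinear rectangle $D_0\subset D$. The function $h_s$ has opposite signs on its upper and lower sides.

For $X\in D_0$, let $X'=F_R(\Phi_k(X))$, with coordinates $\xi'$. Define a positive continuous function on $D_0$ by
$$\tau=\begin{cases}\sigma_0^{-1}\cdot\bigl(\text{the }j\text{th smallest of the }\xi_a',\ a\in A\bigr),& j<l,\\[2pt] \sigma_0^{-1}\max_{D_0}\xi_0',& j\ge l.\end{cases}$$
By (4), $\tau\le C\varepsilon_k^3$ and $\xi_s'=\chi\xi_s^3h_s^2$, where $\chi\asymp1$ and the right side is evaluated at $\Phi_k(X)$. By (7), $\tau/\xi_s^3\to0$ uniformly. Hence, for large $k$, the function
$$h_s-\bigl(3\tau/(2\chi\xi_s^3)\bigr)^{1/2}$$
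has opposite signs on the upper and lower sides of $D_0$. Its zero set separates those sides, so it contains a connected set joining the left and right sides. Consequently, the relatively open set where
$$\tau<\xi_s'<2\tau\tag{8}$$
contains a path joining the left and right sides.

On this path $h_s\ne0$ and $\xi_0'/\xi_s'\le\sigma_0$. By Lemma 9(b), the step to $X'$ is regular and $\sigma(X')\le\sigma_0$.

Moreover, (8) forces $h_s\to0$ uniformly as $k\to\infty$. The path of states $X'$ therefore approaches $\Gamma_\nu$, and its ends approach the ends of $\Gamma_\nu$. For large $k$ the algorithm next applies $F_L$ for $\nu$ steps, all but the first starting in $\mathcal N_0$. The image has a subpath spanning $J_0$ with $|\xi|\le\eta$.

*Case $j<l$.* Since $J_-\subset J_0$, this subpath meets $W$ by (6). The corresponding initial state lies in $U\cap W$. At $X'$ the weights on $S$ tend to infinity with $k$, and the other weights are bounded. By (8),
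$$\tfrac12\sigma_0w_{(j)}<w(s)<\sigma_0w_{(j)},$$
so $b_j\ge\sigma_0/2$.

If $j=1$, all weights at $X'$ other than $w(0)$ and $w(s)$ are $o(w(0))$. Thus $\alpha_m\le-\sigma_0/3+o(1)$ at $X'$. One step earlier, $|\alpha_m|\le C\sigma=o(1)$.

*Case $j\ge l$.* Now $\tau$ is constant on $D_0$. As long as $\max\xi_s\le\eta/C_1$ on the current path, apply $F_L$ and pass to a subpath spanning $J_0$. Properties (L1)–(L3) make this possible and keep $|\xi|\le\eta$. The procedure stops after a total of $n_1$ steps from $X'$, with
$$\eta/C_1<\max\xi_s\le\eta .$$

Consider any orbit ending on the final path. Over its steps in $\mathcal N_0$ we have $\sum|\xi|\le C$, because each coordinate is bounded and grows or decays geometrically. By (L1), $|y|\le\frac13(|y'|+C|\xi|)$, so also $\sum|y|\le C$. Now (L2) and (8) give
$$\xi_s\asymp\tau\lambda^{n_1}$$
on the final path, with constants independent of $U$, $\nu$ and $k$. Hence $\xi_s\asymp1$ on the whole final path, and $n_1\ge c|\log\varepsilon_k|$ for large $k$.

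By (6), the final path meets $W$. We examine the orbit through such a point.

- At the final state, all weights outside $A$ are at most $C$, and those on $S\cup\{v\}$ are at least $c$. Hence $b_l\ge c$.
- At $X'$, all weights outside $S$ are at most $C$, and those on $S\cup\{u,v,z\}$ are at least $c$. Hence $b_{l+1},b_{l+2}\ge c$.
- Let $j=l+2+i$ with $1\le i\le|B|$, and let $w_B^i$ be the $i$th largest weight on $B$. At $X'$ we have $w(z)>w_B^i$ for large $k$. By (L3), (7) and the lower bound on $n_1$, the reverse inequality holds at the final state. The ratio changes by a bounded factor per step, so at some time $w_B^i\le w(z)\le Cw_B^i$. At that time $w_{(j)}\le w(z)$ and $w_{(j+1)}\ge cw_B^i$. Hence $b_j\ge c$.

All these times exceed $n_k$, which tends to infinity. □

We can now prove the main result.

**Theorem 12.** *Let $l\ge2$ and $m\ge l+3$. There is a nonempty open set of $m$-point spectra such that almost every $\Lambda$ in it is the spectrum of an irreducible symmetric tridiagonal matrix $T$ with the following properties under the Wilkinson-like multishift QR algorithm.*

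(a) *At every step the farthest Ritz value is unique and no shift is an eigenvalue.*

(b) *$\limsup_{n\to\infty}|\beta_i^{(n)}|>0$ for every $i=1,\dots,m-1$.*

(c) *The sequence $\alpha_m^{(n)}$ does not converge.*

**Proof.** The algorithm commutes with translations and positive scalings of $T$. It therefore suffices to treat the spectra fixed at the start of this section.

Let $j_1,j_2,\dots$ be a sequence in which each of $1,\dots,m-1$ occurs infinitely often. Start with a compact ball of states centred at a point of $W$. At stage $i$, apply Lemma 11 to the interior of the current ball, with $j=j_i$ and $n_0=i$. It gives a point of $W$ and a time $n\ge i$.

Regularity up to time $n$ and the strict inequalities of Lemma 11 are open conditions. They therefore hold throughout a smaller compact ball centred at the new point, which we use at the next stage.

The nested balls have a common point. Its orbit is regular, each $b_j^{(n)}$ exceeds $c_0$ infinitely often, and $\alpha_m^{(n-1)}-\alpha_m^{(n)}>c_0$ infinitely often. Lemma 4 completes the proof. □

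## 5. Convergence theorems

We finally prove the two positive multishift entries of Table 1. Constants in this section may depend on the orbit, but not on $n$. The first theorem shows that the order $l+3$ in Theorem 12 is the least possible.

**Theorem 13.** *Let $l\ge2$ and $m=l+2$. In every nonterminating Wilkinson-like iteration that discards a farthest Ritz value, $\beta^{(n)}_{m-j}\to0$ for some fixed $j\le l$.*

**Proof.** By Theorem 3 and Lemma 4, $\inf_nb_j^{(n)}=0$ for some $j\le l$. Take the smallest such $j$. Then $w_{(j)}\asymp w_{(1)}$ at all times.

For $x\in\Lambda$, only $E=\Lambda\setminus\{x\}$ contributes to $P_{m-1}(x)$ in (1). Normalizing $w_{(1)}=1$ and rescaling $w'$, we obtain
$$w'(x)\asymp w(x)^3(x-\theta)^2 .$$

When $b_j$ is small, one of the $j$ heaviest eigenvalues satisfies $|x-\theta|\ge c$. For $j\ge2$ this holds because the eigenvalues are distinct. For $j=1$, the heaviest eigenvalue is close to $\alpha_m$, and $|\theta-\alpha_m|$ is at least half the spread of the zeros of $P_{m-1}$. By interlacing, this spread is bounded below, since $m\ge4$.

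It follows that $w'_{(1)}\ge c$, and hence $w'_{(j)}\ge c$. On the other hand, $w'_{(j+1)}\le Cb_j^3$. Thus $b_j'\le Cb_j^3$ whenever $b_j$ is small, and so $b_j^{(n)}\to0$. □

The second theorem sharpens Theorem 2 for general $l$. The second case of its proof adapts the Parlett–Kahan analysis of Rayleigh quotient iteration [9, Chapter 4] and uses Jiang's monotone quantity [5].

**Theorem 14.** *Let $m\ge2l+1$. In every nonterminating iteration with the generalized Rayleigh quotient shifts, $\beta^{(n)}_{m-j}\to0$ for some fixed $j\le2l$.*

**Proof.** Suppose first that $\inf_nb_j^{(n)}=0$ for some $j\le l$, and take the largest such $j$. Then $w_{(j+1)}\asymp w_{(l+1)}$ at all times. Normalize $w_{(l+1)}=1$. Lemma 4 gives $p(x)^2\le C/w(x)$, and hence $w'_{(j)}\ge c/b_j^2$.

Call an eigenvalue *close* if its distance from some shift is less than half the minimum spacing of $\Lambda$. At most $l$ eigenvalues are close. When $b_j$ is small, they include the $j$ heaviest. Every eigenvalue that is not close then has $w\le C$ and $|p|\ge c$.

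Therefore $w'_{(l+1)}\le C$, and so $w'_{(j+1)}\le C$. This gives $b_j'\le Cb_j^2$ whenever $b_j$ is small, and hence $b_j^{(n)}\to0$.

In the remaining case, normalize $\sum w_n=1$. The $l+1$ largest weights are bounded below. Put $\psi_n=\sum w_np_n^2$ and $\nu_n=\sum w_n/p_n^2$. Orthogonality and the Cauchy–Schwarz inequality give
$$\psi_{n+1}+\sum w_{n+1}(p_n-p_{n+1})^2=\frac1{\nu_n}\le\psi_n .$$
By Lemma 4, $\psi_n$ decreases to a limit $\psi>0$. It follows that $\nu_n\to1/\psi$ and $p_n-p_{n+1}\to0$. Furthermore,
$$\sum w_n\frac{(p_n^2-\psi)^2}{p_n^2}=\psi_n-2\psi+\psi^2\nu_n\to0 .$$
Every limit point of the bounded sequence $p_n$ thus takes values $\pm\sqrt\psi$ at $l+1$ eigenvalues. There are only finitely many such polynomials. Since successive differences tend to zero, $p_n$ converges to some $p$.

Let $E$ be the set of eigenvalues at which $|p|$ is smallest, and let $j=|E|$. Then $j\le2l<m$. By Lemma 4, $w_n(x)/w_n(e)\to0$ for $x\notin E$ and $e\in E$. Hence $b_j^{(n)}\to0$. □

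Theorems 1, 12 and 13 determine exactly when the minimum in Theorem 3 can be replaced by a fixed entry.

**Corollary 15.** *Let $l\ge1$ and $m\ge l+2$, and let the Wilkinson-like multishift discard a farthest Ritz value. Every nonterminating iteration on $m\times m$ matrices has a subdiagonal entry tending to zero if and only if $l=1$ or $m=l+2$.* □

## References

[1] K. Aishima, T. Matsuo, K. Murota, M. Sugihara, A Wilkinson-like multishift QR algorithm for symmetric eigenvalue problems and its global convergence, Journal of Computational and Applied Mathematics 236 (2012) 3556–3560.

[2] Z. Bai, J. Demmel, On a block implementation of Hessenberg multishift QR iteration, International Journal of High Speed Computing 1 (1989) 97–112.

[3] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: exact arithmetic, arXiv:2111.07976.

[4] W. Hoffmann, B.N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM Journal on Numerical Analysis 15 (1978) 929–937.

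[5] E.-X. Jiang, A note on the double-shift QL algorithm, Linear Algebra and its Applications 171 (1992) 121–132.

[6] R.S. Leite, N.C. Saldanha, C. Tomei, The asymptotics of Wilkinson's iteration: loss of cubic convergence, arXiv:0807.0415.

[7] R.S. Leite, N.C. Saldanha, C. Tomei, Dynamics of the symmetric eigenvalue problem with shift strategies, arXiv:1108.6030.

[8] D. Li, D. Turaev, Persistence of heterodimensional cycles, Inventiones Mathematicae 236 (2024) 1413–1504.

[9] B.N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, 1998.

[10] G. Szegő, Orthogonal Polynomials, fourth ed., American Mathematical Society, Providence, 1975.

[11] J.H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra and its Applications 1 (1968) 409–420.
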